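# Optimal self-normalized generalization bounds for almost everywhere stable learning algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learning algorithm that barely reacts to any single training point should not be able to overfit. Bousquet and Elisseeff [2] made this precise through *uniform stability*, which asks that replacing one of the $n$ training points change the loss by at most $\gamma$. Their high probability bound was sharpened by Feldman and Vondrák [6] and Bousquet et al. [3]. Nguyen-Cung and Nguyen [11, 12] removed the last $\log n$ factor: for losses in $[0,L]$, the generalization gap is $O(\gamma\log(1/\delta)+L\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. They also gave a variance-sensitive version. Matching lower bounds appear in Dewasurendra [4] and in [12].

Much less is known about *almost-everywhere stability*, where the stability inequality may fail with probability $\delta_1$. Kutin and Niyogi [9] treated the regime $\gamma=O(1/n)$, $\delta_1=e^{-\Omega(n)}$. Wu and Nichani [15] reached $\gamma=O(1/\sqrt n)$, but their bound is vacuous when $\delta_1$ and $\delta$ are both inverse polynomials in $n$. Another route is through moment notions of stability [1, 10, 16]. For instance, the $q$th moment bound of Yuan and Li [16], for $q\ge2$, leads to a term of order $qL(\delta_1/\delta)^{1/q}\log n$.

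In this paper we determine the cost of the failure probability. Under either stability hypothesis of [15], we prove that with probability $1-\delta$,
$$|R(A_S)-R_{\rm emp}(A_S)|\le C\left(\gamma\log\frac e\delta+\sigma_2(S)\sqrt{\frac{\log(e/\delta)}n}+\sigma_1(S)\,\frac{\delta_1}{\delta}\right).$$
Here $\sigma_1$ and $\sigma_2$ are the mean absolute and root mean square differences between a test loss and a training loss of the learned hypothesis. The loss need not be bounded. The bound has three consequences.

- The optimal rate for uniformly stable algorithms already holds when $\delta_1\le\delta/\sqrt n$.
- For losses in $[0,L]$ and $\delta\ge C\delta_1$, the cost of instability is $\delta_1/\delta$ times the *training error*, rather than times $L$. In particular, an interpolating algorithm has risk $O((\gamma+L/n)\log(e/\delta))$, even if $\delta_1$ is a small constant.
- Among algorithms of risk at most $r\le L/2$, the resulting bound on overfitting is optimal up to constants in all of $n,\gamma,L,r,\delta_1$ and (small) $\delta$.

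Section 2 fixes notation and proves an integration by parts identity on the faces of a cube, which is our main tool. Section 3 derives from it a tail inequality for dependent Rademacher sums and then the main result, Theorem 3.6. Section 4 contains the lower bounds and an application to empirical risk minimization. Section 5 discusses what remains open.

## 2 Preliminaries

The training set $S=(z_1,\dots,z_n)$ consists of i.i.d. points of $\mathcal Z$. Fresh points such as $z,z'$ are independent draws from the same distribution. An algorithm maps $S$ to a hypothesis $A_S\in\mathcal H$. The loss $\ell:\mathcal H\times\mathcal Z\to\mathbb R$ satisfies $\mathbb E_z[\ell(h,z)^2]<\infty$ for every $h$, and all functions of the data below are assumed measurable. We write
$$R(h)=\mathbb E_z[\ell(h,z)],\qquad R_{\rm emp}(h)=\frac1n\sum_{i=1}^n\ell(h,z_i),\qquad \operatorname{gap}(S)=R(A_S)-R_{\rm emp}(A_S),$$
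$$\sigma_k(S)=\Big(\frac1n\sum_{i=1}^n\mathbb E_z|\ell(A_S,z)-\ell(A_S,z_i)|^k\Big)^{1/k},\qquad k=1,2.$$
We always have $|\operatorname{gap}|\le\sigma_1\le\sigma_2$. If $\ell\in[0,L]$, then also
$$\sigma_2\le L,\qquad \sigma_2^2\le L\sigma_1,\qquad \sigma_1\le R(A_S)+R_{\rm emp}(A_S).\tag{1}$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $S^{i\leftarrow z'}$ be $S$ with $z_i$ replaced by $z'$, and let $d(h,h')=\sup_z|\ell(h,z)-\ell(h',z)|$. Uniform stability means that $d(A_S,A_{S^{i\leftarrow z'}})\le\gamma$ for all $S,i,z'$. That case is settled by the following theorem, which we use only for one of our lower bounds.

**Theorem 2.1** (Nguyen-Cung and Nguyen [12]; see also [4])**.** *For $k\ge1$, the supremum of $(\mathbb E|\operatorname{gap}|^k)^{1/k}$ over learning problems with a uniformly $\gamma$-stable algorithm and loss in $[0,L]$ is within absolute constant factors of $\min\{L,\gamma k+L\sqrt{k/n}\}$.*

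We study the two relaxations used in [15].

**Definition 2.2** (Strong and weak hypothesis stability)**.** *The algorithm is $(\gamma,\delta_1)$ strongly hypothesis stable if*
$$\mathbb P_S\Big[\sup_{i,z'}d(A_S,A_{S^{i\leftarrow z'}})>\gamma\Big]\le\delta_1,$$
*and $(\gamma,\delta_1)$ weakly hypothesis stable if*
$$\mathbb P_{S,z'}\Big[\max_i d(A_S,A_{S^{i\leftarrow z'}})>\gamma\Big]\le\delta_1.$$

Moving the index outside the probability, as Kutin and Niyogi [9] do, gives a third notion.

**Definition 2.3** (Coordinatewise stability)**.** *The algorithm is $(\gamma,\delta_1)$ coordinatewise stable if $\frac1n\sum_i\mathbb P_{S,z'}[d(A_S,A_{S^{i\leftarrow z'}})>\gamma]\le\delta_1$.*

Strong stability implies weak stability, which implies coordinatewise stability. The theorem we improve is the following.

**Theorem 2.4** (Wu and Nichani [15, Theorem 3.7])**.** *If the algorithm is $(\gamma,\delta_1)$ strongly or weakly hypothesis stable and $\ell\in[0,L]$, then with probability at least $1-\sqrt{\delta_1}-\delta_2$,*
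$$|\operatorname{gap}(S)|\le c_1\Big(\gamma+\delta_1^{\frac1{16\log(1/\delta_2)}}L\Big)\log n\log\frac1{\delta_2}+c_2L\sqrt{\frac{\log(1/\delta_2)}n}+2\gamma+2\sqrt{\delta_1}L.$$

The small exponent on $\delta_1$ comes from taking high moments, which magnify rare events. We will instead integrate by parts over the region where the algorithm is stable, so that instability appears only in a boundary term. To set this up we need some notation on the solid cube.

A face $F$ of $[-1,1]^n$ is given by a set $I\subseteq[n]$ of free coordinates and signs $x_l\in\{-1,1\}$ for $l\in[n]\setminus I$. Its dimension is $m=|I|$. We write $F\prec F'$ if $F'$ is obtained from $F$ by freeing one more coordinate. Index $\mathbb R^{1+n}$ by $0,\dots,n$, and attach to $F$ the cone
$$\Gamma_F=\{g\in\mathbb R^{1+n}: g_i=0\text{ for }i\in I,\ \ x_lg_l>0\text{ for }l\in[n]\setminus I\}.$$
Let $\nu_F$ have density $(2\pi)^{-(n+1)/2}e^{-\|g\|_2^2/2}$ with respect to $(n+1-m)$-dimensional Lebesgue measure on $\Gamma_F$. Its total mass is $2^{-n}(2/\pi)^{m/2}\le2^{-n}$. The face itself carries $m$-dimensional Lebesgue measure $d\xi$, of mass $2^m$.

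Let $u=(u_0,\dots,u_n)$ be a smooth map from $[-1,1]^n$ to the unit sphere of $\mathbb R^{1+n}$, and put $Y(\xi,g)=\langle g,u(\xi)\rangle$. Let $\Delta_I=\det(\partial_ku_i)_{i,k\in I}$, with $\Delta_\emptyset=1$. For $j\in I$, let $B_{I,j}$ be the same determinant with column $j$ replaced by $(u_i)_{i\in I}$.

Finally, let $f$ be a smooth function on $\mathbb R$ with each $f^{(m)}$, $m\ge0$, bounded, and put $\psi(y)=yf(y)-f'(y)$. For a face $F$ as above, and $F'$ obtained by freeing coordinate $l$, define
$$T(F)=\int_F\int\Delta_I\,\psi^{(m)}(Y)\,d\nu_F\,d\xi,\qquad \Phi(F,F')=x_l\int_F\int B_{I\cup\{l\},l}\,f^{(m)}(Y)\,d\nu_{F'}\,d\xi.$$

**Lemma 2.5** (Integration by parts over a family of faces)**.** *If a family $K$ of faces is closed under taking subfaces, then*
$$\sum_{F\in K}(-1)^{\dim F}\,T(F)=\sum_{\substack{F\prec F'\\F\in K,\ F'\notin K}}(-1)^{\dim F}\,\Phi(F,F').$$

*Proof.* Fix $F$ and consider the vector $w=\Delta_Iu-\sum_{j\in I}B_{I,j}\,\partial_ju$. By Cramer's rule, $w_l=0$ for $l\in I$. Expanding a bordered determinant gives $w_l=B_{I\cup\{l\},l}$ for $l\in[n]\setminus I$. Since $\|u\|_2=1$, we have $\langle u,\partial_ju\rangle=0$. Hence
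$$\langle u,w\rangle=\Delta_I,\qquad\langle g,w\rangle=\Delta_IY-\sum_{j\in I}B_{I,j}\,\partial_jY.$$

We first integrate by parts in $g$. For $l\in[n]\setminus I$, with $F'$ obtained by freeing $l$,
$$\int\big(g_lf^{(m)}(Y)-u_lf^{(m+1)}(Y)\big)\,d\nu_F=x_l\int f^{(m)}(Y)\,d\nu_{F'}.$$
For $l=0$ the left side vanishes. Multiplying by $w_l$, summing over $l$, and integrating over $F$ gives
$$\sum_{F'\succ F}\Phi(F,F')=\int_F\int\Big[\Delta_I\big(Yf^{(m)}(Y)-f^{(m+1)}(Y)\big)-f^{(m)}(Y)\sum_{j\in I}B_{I,j}\,\partial_jY\Big]d\nu_F\,d\xi.$$

We next integrate by parts in $\xi$. The rows of the cofactor matrix of a Jacobian are divergence free (the Piola identity [5, Section 8.1]), so $\sum_{j\in I}\partial_jB_{I,j}=m\Delta_I$. For $m\ge1$, the divergence theorem on $F$, applied to the field $(B_{I,j}f^{(m-1)}(Y))_{j\in I}$, gives
$$\sum_{F''\prec F}\Phi(F'',F)=\int_F\int\Big[m\Delta_If^{(m-1)}(Y)+f^{(m)}(Y)\sum_{j\in I}B_{I,j}\,\partial_jY\Big]d\nu_F\,d\xi.$$
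For $m=0$ both sides are read as zero. Since $\psi^{(m)}=yf^{(m)}+mf^{(m-1)}-f^{(m+1)}$, adding the two displays yields
$$T(F)=\sum_{F'\succ F}\Phi(F,F')+\sum_{F''\prec F}\Phi(F'',F).$$
In the alternating sum over $K$, every pair $F\prec F'$ with both faces in $K$ appears twice, with opposite signs. The remaining pairs are those in the statement. □

*Remark 2.6.* The operator $f\mapsto yf-f'$ is Stein's [14]. The determinants are suggested by the Jacobian in Ramer's Gaussian change of variables [13]. A related idea on the discrete cube is the fixed point count of [11], which assumes that every edge is stable. What matters in Lemma 2.5 is that all derivatives of $u$, including those in the boundary term, are taken along faces of $K$.

## 3 Improved generalization bounds

We begin by examining the boundary of the stable region. In the next two lemmas the algorithm is $(\gamma,\delta_1)$ weakly hypothesis stable, with $\gamma>0$. Define
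$$\eta(S)=\max_i\mathbb P_{z'}\big[d(A_S,A_{S^{i\leftarrow z'}})>\gamma\big],\qquad G=\{S:\eta(S)<1/4\}.$$
Call direction $j$ *good at $S$* if $\mathbb E_z[\eta(S^{j\leftarrow z})]<1/4$. This does not depend on $z_j$. Since $\mathbb E[\eta]\le\delta_1$, Markov's inequality gives
$$\mathbb P[S\notin G]\le4\delta_1,\qquad\mathbb P[j\text{ is not good at }S]\le4\delta_1.\tag{2}$$

**Lemma 3.1.**

*(1) If $S_1,S_2\in G$ differ in one coordinate, then $d(A_{S_1},A_{S_2})\le2\gamma$.*

*(2) Let $S$ be any training set, and let $j\ne k$ be good at $S$. If $S_1,S_2\in G$ differ from $S$ only in coordinates $j$ and $k$ respectively, then $d(A_{S_1},A_{S_2})\le4\gamma$.*

*Proof.* For (1), resample the coordinate in which the two sets differ. With probability greater than $1/2$, the resulting hypothesis is within $\gamma$ of both.

For (2), draw $z,z'$ and consider the path
$$S_1,\quad S^{j\leftarrow z},\quad S^{j\leftarrow z,\,k\leftarrow z'},\quad S^{k\leftarrow z'},\quad S_2.$$
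Its four steps move the hypothesis by more than $\gamma$ with probabilities at most $\eta(S_1)$, $\mathbb E_z[\eta(S^{j\leftarrow z})]$, $\mathbb E_{z'}[\eta(S^{k\leftarrow z'})]$ and $\eta(S_2)$. These sum to less than $1$. □

Now let $S'=(z_1',\dots,z_n')$ be an independent copy of $S$, and put
$$S^j=S^{j\leftarrow z_j'},\qquad\alpha_i(h)=\ell(h,z_i')-\ell(h,z_i),\qquad W_j(h)=\frac{|\alpha_j(h)|}{\|\alpha(h)\|_1+4n\gamma}.$$
By (2), only an $O(\delta_1)$ fraction of replacements lead out of $G$. A priori, these could be exactly the coordinates that carry the large losses. The next lemma rules this out, and it is the reason $\sigma_1$ can replace $L$ in our bound.

**Lemma 3.2.** $\displaystyle\sum_{j=1}^n\mathbb E\big[\mathbf 1\{S\in G,\ S^j\notin G\}\,W_j(A_S)\big]\le52\,\delta_1.$

*Proof.* If $d(h,h')\le4\gamma$, then $\|\alpha(h)-\alpha(h')\|_\infty\le8\gamma$. It follows that $\|\alpha(h')\|_1+4n\gamma\le3(\|\alpha(h)\|_1+4n\gamma)$, and so
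$$W_j(h)\le3W_j(h')+2/n.\tag{3}$$
We split the $j$th term according to whether $j$ is good at $S$.

*Good directions.* Swapping $z_j$ and $z_j'$ preserves the law of the data and exchanges $S$ with $S^j$. It changes neither the function $W_j(\cdot)$ nor the goodness of $j$. So the good directions contribute
$$\mathbb E\Big[\mathbf 1\{S\notin G\}\sum_{j\in J}W_j(A_{S^j})\Big],\qquad J=\{j: j\text{ is good at }S\text{ and }S^j\in G\}.$$
If $J$ is nonempty, fix $k\in J$. By Lemma 3.1(2) and (3), the inner sum is at most $\sum_j(3W_j(A_{S^k})+2/n)\le5$. By (2), the contribution is at most $20\delta_1$.

*Other directions.* Fix $j$ and condition on $(z_i)_{i\ne j}$. If no value of $z_j$ puts $S$ in $G$, there is nothing to bound. Otherwise fix one such value and let $h$ be the corresponding output. By Lemma 3.1(1) and (3),
$$\mathbf 1\{S\in G\}\,W_j(A_S)\le3W_j(h)+2/n.$$
Under the conditioning, $h$ is fixed and the variables $X_i=|\alpha_i(h)|$ are independent. Let $\phi(t)=\mathbb E[e^{-tX_j}]$. For $i\ne j$ we have
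$$X_j\le|\ell(h,z_j')-\ell(h,z_i)|+|\ell(h,z_j)-\ell(h,z_i)|,$$
and the two summands are independent copies of $X_i$. Hence $\mathbb E[e^{-tX_i}]\le\phi(t)^{1/2}$, and
$$\mathbb E[W_j(h)]\le\int_0^\infty\mathbb E\big[X_je^{-t\sum_iX_i}\big]dt\le\int_0^\infty-\phi'(t)\,\phi(t)^{(n-1)/2}\,dt\le\frac2{n+1}.$$
Thus the conditional expectation of $\mathbf 1\{S\in G\}W_j(A_S)$ is at most $8/n$. The goodness of $j$ is determined by the conditioning, so by (2) these directions contribute at most $n\cdot4\delta_1\cdot8/n=32\delta_1$. □

### 3.1 Proving a tail bound with a boundary term

We will apply Lemma 2.5 to a function $\psi$ that dominates a tail indicator and has well controlled derivatives. For $\lambda\ge1$, let
$$H(y)=\min\big\{1,\ \max\{e^{-\lambda^2},\,e^{\lambda(y-4\lambda)}\}\big\}.$$
This function is nondecreasing, equals $e^{-\lambda^2}$ for $y\le3\lambda$, and equals $1$ for $y\ge4\lambda$. Its logarithm is $\lambda$-Lipschitz.

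**Lemma 3.3.** *There is a smooth $f$ such that, with $\psi=yf-f'$ and for all $m\ge0$,*
$$|f^{(m)}|\le4\lambda^m\sqrt{m!},\qquad|\psi^{(m)}|\le40\lambda^{m+1}\sqrt{(m+1)!}\;H,\qquad\psi\ge\tfrac12\lambda H-41\lambda e^{-\lambda^2}.$$

*Proof.* Let $f_0(y)=e^{\lambda(y-4\lambda)}$ for $y\le4\lambda$, and $f_0(y)=4\lambda/y$ otherwise. Then $f_0\le1$ and $\log f_0$ is $\lambda$-Lipschitz. Checking the ranges $y<0$, $0\le y\le4\lambda$ and $y>4\lambda$ shows that $(|y|+\lambda)f_0(y)\le5\lambda H(y)$.

Set $f(y)=\mathbb E[f_0(y+N/\lambda)]$, where $N$ is standard normal. Then $|f'|\le\lambda f$ and $f\ge f_0\,\mathbb E[e^{-|N|}]\ge f_0/e$. The Hermite polynomials satisfy $\mathbb E[\mathrm{He}_m(N)^2]=m!$, so by Cauchy–Schwarz,
$$|f^{(m)}(y)|=\lambda^m\big|\mathbb E[\mathrm{He}_m(N)f_0(y+N/\lambda)]\big|\le\lambda^m\sqrt{m!\,\mathbb E[e^{2|N|}]}\,f_0(y)\le4\lambda^m\sqrt{m!}\,f_0(y).$$
This proves the first claim. It also gives $|\psi^{(m)}(y)|\le8\lambda^m\sqrt{(m+1)!}\,(|y|+\lambda)f_0(y)$, which proves the second.

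For the third, if $y\ge3\lambda$ then $\psi\ge(y-\lambda)f_0/e\ge2\lambda H/e\ge\lambda H/2$. If $y<3\lambda$, use the second claim with $m=0$. □

We can now prove the probabilistic core of the paper. Write $x^j$ for the point $x\in\{-1,1\}^n$ with its $j$th sign flipped.

**Theorem 3.4.** *Let $a:\{-1,1\}^n\to\mathbb R^n$ be any function. Let $\beta>0$, $1\le\lambda\le\sqrt n$, $0\le\kappa\le1$ and $t\ge0$, and define*
$$s(x)=\lambda^2n\beta+\lambda\|a(x)\|_2+\kappa\|a(x)\|_1+t,\qquad\mathcal U(x)=\{j:\|a(x)-a(x^j)\|_\infty>\beta\}.$$
*For $x$ uniform on $\{-1,1\}^n$,*
$$\mathbb P\big[|\langle x,a(x)\rangle|>Cs(x)\big]\le C\big(e^{-\lambda^2}+\mathcal B\big),\qquad\text{where}\quad\mathcal B=\mathbb E\sum_{j\in\mathcal U(x)}\frac{|a_j(x)|+\|a(x)\|_1/n+\beta}{s(x)}.$$

*Proof.* Call the edge $\{x,x^j\}$ *unstable* if $j\in\mathcal U(x)$, and *stable* otherwise. Let $K$ be the family of faces with no unstable edge. It contains every vertex and is closed under taking subfaces. In Lemma 2.5, the vertices will control the tail, the other faces will be absorbed by the vertices, and the boundary term will give $\mathcal B$.

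Let $\varepsilon\le1/16$ be an absolute constant, to be fixed in Step 4. The constants in Steps 1–3 do not depend on it.

*Step 1: the map $u$.* At vertices define
$$b_0=\frac{\lambda n\beta}\varepsilon,\qquad b(x)=b_0+\frac{\kappa\|a(x)\|_1+t}\lambda,\qquad v(x)=(b(x),a(x))\in\mathbb R^{1+n}.$$
Extend $v$ multilinearly to $[-1,1]^n$, and put $\rho=\|v\|_2\ge b_0$ and $u=v/\rho$. At vertices,
$$s/2\le\lambda\rho\le s/\varepsilon.\tag{4}$$
Set
$$\theta=\frac\beta{b_0}=\frac\varepsilon{\lambda n},\qquad\omega=\sqrt n\beta+\frac{\kappa n\beta}\lambda\le\frac{2n\beta}\lambda\le b_0.$$
The multilinear extension is an average of vertex values. By convexity, $\kappa\|a\|_1/\lambda\le b\le\rho$ on the whole solid cube. Together with $\|a\|_1\le\sqrt n\rho$, this gives
$$\omega\|a\|_1\le2n\beta\rho,\qquad\omega\|u\|_1\le4n\beta.\tag{5}$$

Along a stable edge, $v$ changes by at most $\omega$ in $\ell_2$ and by at most $2n\beta$ in $\ell_1$. Let $F\in K$ have free set $I$ and dimension $m$. For $k\in I$, the derivative $\partial_kv$ on $F$ is half an average of such changes. So on $F$,
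$$\|\partial_ka\|_\infty\le\beta,\qquad|\partial_k\rho|\le\|\partial_kv\|_2\le\omega,\qquad\|\partial_kv\|_1\le n\beta.$$
Moreover,
$$\partial_ku=\frac{\partial_kv}\rho-u\,\frac{\partial_k\rho}\rho\tag{6}$$
is the projection of $\partial_kv/\rho$ orthogonal to $u$. With (5), it follows that on $F$,
$$\|\partial_ku\|_1\le5\varepsilon/\lambda,\qquad\|\partial_ku\|_2\le2\varepsilon/\lambda^2.\tag{7}$$

For a vertex $x$ and $i\in[n]$, put $U_i(x)=(|a_i(x)|+\beta)/\rho(x)$. Let $\xi\in F$, and let $x$ be either a vertex of $F$ or joined to one by a stable edge. Then $\|a(\xi)-a(x)\|_\infty\le(m+1)\beta$ and $\rho(x)\le\rho(\xi)+(m+1)\omega\le(m+2)\rho(\xi)$. Therefore
$$|u_i(\xi)|\le(m+2)^2\,U_i(x),\qquad i\in[n].\tag{8}$$

*Step 2: faces of positive dimension.* Write $\mathbb E_F$ for expectation over $g$ under $\nu_F$ normalized to a probability measure, and $\mathbb E_x$ when $F=\{x\}$. Under $\mathbb E_x$, we have $g_0=N_0$ and $g_i=x_i|N_i|$, with $N_0,\dots,N_n$ independent standard normals. Put $\bar H(x)=\mathbb E_x[H(Y(x,g))]$, and let $M$ be the average of $\bar H$ over all vertices.

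Let $F\in K$ have dimension $m\ge1$, and let $\xi\in F$. Choose a vertex $x$ of $F$ with $x_iu_i(\xi)\ge0$ for all $i\in I$. Setting $g_i=0$ for $i\in I$ maps the law of $g$ under $\mathbb E_x$ to its law under $\mathbb E_F$, and it does not increase $Y(\xi,g)$. Since $H$ is nondecreasing,
$$\mathbb E_F[H(Y(\xi,g))]\le\mathbb E_x[H(Y(\xi,g))].$$
By (7), the vector $\zeta=u(\xi)-u(x)$ satisfies $\|\zeta\|_1\le10m\varepsilon/\lambda$ and $\|\zeta\|_2\le4m\varepsilon/\lambda^2$. Under $\mathbb E_x$, the variable $\langle g,\zeta\rangle$ is a $\|\zeta\|_2$-Lipschitz function of $(N_i)$, with mean at most $\|\zeta\|_1$. By Gaussian concentration, except with probability $e^{-\lambda^2}$,
$$\langle g,\zeta\rangle\le\|\zeta\|_1+\sqrt2\lambda\|\zeta\|_2\le m/\lambda.$$
Since $\log H$ is $\lambda$-Lipschitz and $e^{-\lambda^2}\le H\le1$, we conclude that
$$\mathbb E_F[H(Y(\xi,g))]\le e^m\bar H(x)+e^{-\lambda^2}\le(e^m+1)\bar H(x).$$
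Lemma 3.3 now gives
$$|T(F)|\le2^{-n}C^m\lambda^{m+1}\sqrt{m!}\ \max_F|\Delta_I|\sum_{x\text{ vertex of }F}\bar H(x).\tag{9}$$

To bound $\Delta_I$, expand its columns using (6). Terms with two columns proportional to $u$ vanish. By Hadamard's inequality and (8), for every vertex $x$ of $F$,
$$\max_F|\Delta_I|\le C^mm^{m/2}\theta^{m-1}\Big(\theta+\frac\omega{b_0}\sum_{i\in I}U_i(x)\Big).$$
By (5) and $\omega\le b_0$, we have $(\omega/b_0)\sum_{i=1}^nU_i(x)\le3n\theta$. So for fixed $x$, the sum of the right side over all $I$ of size $m$ is at most $C^mm^{m/2}(n\theta)^m/m!$. A face is determined by $I$ and one of its vertices. Using $\lambda n\theta=\varepsilon$ and $m^m\le e^mm!$ in (9), we obtain
$$\sum_{F\in K,\ \dim F=m}|T(F)|\le(C\varepsilon)^m\lambda M.\tag{10}$$

*Step 3: the boundary term.* Let $F\prec F'$ with $F\in K$ and $F'\notin K$. Let their free sets be $I$ and $J=I\cup\{l\}$, with $|I|=m\ge0$.

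The face $F'$ has an unstable edge $\{x,x^j\}$ such that $x$ is a vertex of $F$ or is joined to one by a stable edge. Indeed, if some edge of $F'$ in direction $l$ is unstable, take its endpoint in $F$. Otherwise any unstable edge of $F'$ will do. Fix one such pair $(x,j)$ for each $(F,F')$.

The determinant $B_{J,l}$ has $(u_i)_{i\in J}$ as a column. By (6), column operations turn its other columns into $(\partial_ka_i/\rho)_{i\in J}$, for $k\in I$. Hence on $F$,
$$|B_{J,l}|\le(m+1)^{m/2}\theta^m\sum_{i\in J}|u_i|.$$
By (8) and Lemma 3.3,
$$|\Phi(F,F')|\le2^{-n}C^{m+1}m!\,(\lambda\theta)^m\sum_{i\in J}U_i(x).$$
The triple $(x,j,J)$ determines $F'$ and leaves at most $2(m+1)$ choices for $F$. For fixed $x$ and $j$,
$$\sum_{J\ni j,\ |J|=m+1}\ \sum_{i\in J}U_i(x)\le\frac{n^m}{m!}\Big(U_j(x)+\frac mn\sum_{i=1}^nU_i(x)\Big).$$
We sum over $x$ and $j\in\mathcal U(x)$, and use $1/\rho\le2\lambda/s$ from (4). This gives
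$$\sum_{\substack{F\prec F',\ \dim F=m\\F\in K,\ F'\notin K}}|\Phi(F,F')|\le C(C\varepsilon)^m\lambda\mathcal B.\tag{11}$$

*Step 4: conclusion.* By Lemma 3.3, the vertices contribute at least $\lambda M/2-41\lambda e^{-\lambda^2}$ to the left side of Lemma 2.5. Fix $\varepsilon$ so that $\sum_{m\ge1}(C\varepsilon)^m\le1/4$ in (10) and (11). Then
$$\tfrac12\lambda M-41\lambda e^{-\lambda^2}\le\tfrac14\lambda M+C\lambda\mathcal B,$$
so $M\le C(e^{-\lambda^2}+\mathcal B)$.

Under $\mathbb E_x$, the variable $Y(x,g)$ has mean $\sqrt{2/\pi}\,\langle x,a(x)\rangle/\rho(x)$ and variance at most $1$. If $\langle x,a(x)\rangle>8s(x)/\varepsilon$, then by (4) the mean exceeds $6\lambda$. Chebyshev's inequality then shows that $Y(x,g)\ge4\lambda$ with probability at least $3/4$, so $\bar H(x)\ge3/4$. Thus
$$\mathbb P[\langle x,a(x)\rangle>8s(x)/\varepsilon]\le4M/3.$$
The same argument applied to $-a$ bounds the lower tail. □

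*Remark 3.5.* The size of the jump across an unstable edge does not appear in $\mathcal B$. Each endpoint is charged only for its own value of $a$, relative to its own threshold $s$. This lets us set $a=0$ on bad training sets, and it is why the loss need not be bounded.

We now pass from the cube to learning algorithms. As in [11], we pair each training point with an independent copy and let a random sign choose between them. The copy is then removed by the classical ghost sample argument.

**Theorem 3.6** (Generalization for almost everywhere stable algorithms)**.** *Let $\delta\in(0,1)$.*

*(1) If the algorithm is $(\gamma,\delta_1)$ strongly or weakly hypothesis stable, then with probability at least $1-\delta$,*
$$|R(A_S)-R_{\rm emp}(A_S)|\le C\left(\gamma\log\frac e\delta+\sigma_2(S)\sqrt{\frac{\log(e/\delta)}n}+\sigma_1(S)\,\frac{\delta_1}\delta\right).$$

*(2) If the algorithm is only $(\gamma,\delta_1)$ coordinatewise stable and $\ell\in[0,L]$, the same bound holds with $L$ in place of $\sigma_1(S)$.*

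*Proof.* We may assume $\gamma,\delta_1>0$, since the other cases follow by letting these parameters decrease to zero. For (1), it suffices to treat weak stability. We claim that for all $\lambda\ge1$ and $\kappa>0$,
$$\mathbb P\Big[|\operatorname{gap}|>C\Big(\gamma\lambda^2+\frac{\lambda\sigma_2}{\sqrt n}+\kappa\sigma_1\Big)\Big]\le C_1\Big(e^{-\lambda^2}+\frac{\delta_1}\kappa\Big),\tag{12}$$
where $C\ge1$ and $C_1\ge2$ are absolute. Taking $\lambda^2=\log(2C_1/\delta)$ and $\kappa=2C_1\delta_1/\delta$ then proves (1). Since $|\operatorname{gap}|\le\sigma_1\le\sigma_2$, the event in (12) is empty if $\lambda>\sqrt n$ or $\kappa>1$. So assume $\lambda\le\sqrt n$ and $\kappa\le1$.

Draw $2n$ independent points $Z_i^{\pm1}$ and an independent uniform $x\in\{-1,1\}^n$. Put $z_i=Z_i^{x_i}$ and $z_i'=Z_i^{-x_i}$. Then $S$ and $S'$ are independent training sets, and flipping $x_j$ turns $S$ into $S^j$. Conditionally on the $Z_i^{\pm1}$, apply Theorem 3.4 with $\beta=4\gamma$, $t=0$ and
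$$a_i(x)=\mathbf 1\{S\in G\}\big(\ell(A_S,Z_i^{-1})-\ell(A_S,Z_i^{+1})\big)=\mathbf 1\{S\in G\}\,x_i\,\alpha_i(A_S).$$

By Lemma 3.1(1), if $j\in\mathcal U(x)$ then exactly one of $S,S^j$ lies in $G$. Since $s\ge\kappa(\|a\|_1+n\beta)$, the $j$th summand of $\mathcal B$ is at most $\kappa^{-1}\big(\mathbf 1\{S\in G\}W_j(A_S)+1/n\big)$. Lemma 3.2 and (2) therefore give
$$\mathbb E[\mathcal B]\le\frac{52\delta_1+2\,\mathbb P[S\notin G]}\kappa\le\frac{60\delta_1}\kappa.$$
Writing $\alpha=\alpha(A_S)$, we obtain an absolute constant $C_2$ such that
$$\mathbb P\Big[S\in G,\ \Big|\sum_i\alpha_i\Big|>C_2\big(\lambda^2n\gamma+\lambda\|\alpha\|_2+\kappa\|\alpha\|_1\big)\Big]\le C_2\Big(e^{-\lambda^2}+\frac{\delta_1}\kappa\Big).\tag{13}$$

Now condition on $S$. The sum $\sum_i\alpha_i$ has mean $n\operatorname{gap}(S)$ and variance at most $n\sigma_2^2$. Also $\mathbb E\|\alpha\|_2^2=n\sigma_2^2$ and $\mathbb E\|\alpha\|_1=n\sigma_1$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1/4$ we have all of
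$$\Big|\sum_i\alpha_i-n\operatorname{gap}(S)\Big|\le2\sqrt n\,\sigma_2,\qquad\|\alpha\|_2\le2\sqrt n\,\sigma_2,\qquad\|\alpha\|_1\le4n\sigma_1.$$
Take $C=4C_2+2$ in (12). If $S\in G$ lies in the event of (12), these three inequalities imply the event of (13). So the probability in (12) is at most $\mathbb P[S\notin G]$ plus four times the probability in (13). This proves (12).

For (2), drop the indicator from the definition of $a$, and take $\beta=2\gamma$ and $t=\kappa nL$. Then $j\in\mathcal U(x)$ implies $d(A_S,A_{S^j})>\gamma$. Each summand of $\mathcal B$ is at most $(2L+\beta)/(n\beta+\kappa nL)\le2/(\kappa n)$, so $\mathbb E[\mathcal B]\le2\delta_1/\kappa$. The same removal of the ghost sample gives (12) with $\sigma_1+L\le2L$ in place of $\sigma_1$. □

To compare with Theorem 2.4, take $\delta=\sqrt{\delta_1}+\delta_2$. At the same confidence level, our bound is at most
$$C\Big(\gamma\log(e/\delta_2)+L\sqrt{\log(e/\delta_2)/n}+L\sqrt{\delta_1}\Big).$$
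Both the factor $\log n$ and the term involving $\delta_1^{1/(16\log(1/\delta_2))}$ are gone. Theorem 3.6 also remains informative for $\delta$ down to a constant multiple of $\delta_1$, where Theorem 2.4 stops at $\sqrt{\delta_1}$. The gain is larger still when the training error is small.

**Corollary 3.7** (Instability costs a fraction of the training error)**.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose the algorithm is $(\gamma,\delta_1)$ strongly or weakly hypothesis stable, $\ell\in[0,L]$, and $\delta\in(0,1)$ satisfies $\delta\ge C_0\delta_1$. Put $p=\log(e/\delta)$ and $r_S=\min\{R(A_S),R_{\rm emp}(A_S)\}$. Then with probability at least $1-\delta$,*
$$|\operatorname{gap}(S)|\le C\left(\Big(\gamma+\frac Ln\Big)p+\sqrt{\frac{Lr_Sp}n}+r_S\,\frac{\delta_1}\delta\right).$$

*Proof.* By (1), $\sigma_1\le2r_S+|\operatorname{gap}|$ and $\sigma_2^2\le L\sigma_1$. Let $C$ be the constant of Theorem 3.6 and take $C_0=4C$. Then
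$$C\sigma_1\frac{\delta_1}\delta\le2Cr_S\frac{\delta_1}\delta+\frac{|\operatorname{gap}|}4,\qquad C\sigma_2\sqrt{\frac pn}\le C\sqrt{\frac{2Lr_Sp}n}+\frac{|\operatorname{gap}|}4+\frac{C^2Lp}n.$$
Substitute these in Theorem 3.6(1) and rearrange. □

## 4 Applications

We first use a simple selection rule to show that the polynomial dependence on $1/\delta$ is unavoidable. We then show that the two parts of Theorem 3.6 cannot be merged, and finish with a fast rate for empirical risk minimization.

### 4.1 Threshold selection and optimality

Fix $0<r\le L/2$. Consider all learning problems with loss in $[0,L]$ whose algorithm is $(\gamma,\delta_1)$ strongly hypothesis stable and always satisfies $R(A_S)\le r$. Let $Q$ be the smallest nonnegative number such that $\mathbb P[\operatorname{gap}(S)>Q]\le\delta$ for all of them.

**Theorem 4.1.** *There is an absolute constant $\delta_0>0$ such that for all $n,\gamma,\delta_1,L,r$ as above and all $0<\delta\le\delta_0$, the number $Q$ is within absolute constant factors of*
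$$\min\left\{r,\ \ \gamma\log\frac1\delta+\sqrt{\frac{Lr\log(1/\delta)}n}+r\,\frac{\delta_1}\delta\right\}.$$
*The same holds with weak stability in place of strong stability.*

*Proof.* If $\operatorname{gap}\ge0$, then $\operatorname{gap}\le r$, and (1) gives $\sigma_1\le2r$ and $\sigma_2^2\le2Lr$. So the upper bound follows from Theorem 3.6(1).

For the lower bound it suffices to treat the three terms separately, each truncated at $r$, using strongly stable algorithms. Only the third is new. Put $p=\log(1/\delta)$, $q=r/L\le1/2$ and $\mu=nq$. We choose $\delta_0$ so that $p$ exceeds a large absolute constant.

*The first term.* Apply Theorem 2.1 with losses in $[0,r]$, at orders $k$ and $2k$. By the Paley–Zygmund inequality for $|\operatorname{gap}|^k$, some uniformly stable algorithm has $|\operatorname{gap}|\ge c\min\{r,\gamma k\}$ with probability greater than $2e^{-Ck}$. Replacing $\ell$ by $r-\ell$ if necessary, we can drop the absolute value at the cost of half this probability. Taking $k=p/C\ge1$ gives $Q\ge c\min\{r,\gamma p\}$.

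*The second term.* Use a constant algorithm whose loss is $L$ times a Bernoulli$(q)$ variable. The reverse Chernoff bound of Klein and Young [7] states that
$$\mathbb P[\mathrm{Bin}(n,q)\le(1-\epsilon)\mu]\ge e^{-9\epsilon^2\mu}\qquad\text{if }\epsilon,q\in(0,1/2]\text{ and }\epsilon^2\mu\ge3.$$
If $\mu\ge12$, take $\epsilon=\min\{1/2,\sqrt{p/(10\mu)}\}$ to get $Q\ge\epsilon r$. If $\mu<12$, use the parameter $q/24$ instead. The training error then vanishes with probability greater than $1/2$, so $Q\ge r/24$. In both cases $Q\ge c\min\{r,\sqrt{Lrp/n}\}$.

*The third term.* Let $\kappa=\min\{1/16,\ \delta_1/(192\delta)\}$. We must show that $Q\ge c\kappa r$. If $\kappa^2\mu<2p$, this follows from the bound for the second term. So assume $\kappa^2\mu\ge2p$.

As in the lower bound of [4], the algorithm will exploit an extreme feature among many independent ones. Let $X\sim\mathrm{Bin}(n,q)$, $\tau=\lfloor(1-\kappa)\mu\rfloor$ and $\pi=\mathbb P[X\le\tau]$. The Chernoff bound gives $\pi\le e^{-\kappa^2\mu/2}\le\delta$. Hence $N=\lceil2\delta/\pi\rceil$ satisfies $2\delta\le N\pi\le3\delta$.

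Let $z\in\{0,1\}^N$ have independent Bernoulli$(q)$ coordinates. Hypothesis $k\in[N]$ has loss $Lz(k)$, and hypothesis $0$ has loss zero. The algorithm returns the first $k$ whose count $X_k=\sum_iz_i(k)$ is at most $\tau$, or $0$ if there is none. Its risk is always at most $r$. With probability at least $1-e^{-2\delta}>\delta$ it returns some $k\ge1$, and then $\operatorname{gap}\ge\kappa r$.

It remains to check stability. Replacing one point changes each count by at most $1$. So no replacement changes the output unless some $X_k$ lies in $\{\tau,\tau+1\}$. Let $w=\lfloor1/(8\kappa)\rfloor\ge1/(16\kappa)$. Since $\kappa\mu\ge2/\kappa$, we have $\tau-w\ge(1-2\kappa)\mu$. For $\tau-w<j\le\tau+1$, using $\mu\le n/2$,
$$\frac{\mathbb P[X=j-1]}{\mathbb P[X=j]}=\frac j\mu\cdot\frac{n-\mu}{n-j+1}\ge\frac{1-2\kappa}{1+2\kappa}\ge1-4\kappa.$$
Fix $j\in\{\tau,\tau+1\}$. Since $(1-4\kappa)^w\ge1/2$, each of the $w$ values just below $j$ has probability at least $\mathbb P[X=j]/2$. Hence $\mathbb P[X=j]\le2\pi/w\le32\kappa\pi$.

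By a union bound, some count lies in $\{\tau,\tau+1\}$ with probability at most $64\kappa N\pi\le192\kappa\delta\le\delta_1$. The algorithm is therefore $(0,\delta_1)$ strongly hypothesis stable, and $Q\ge\kappa r$. □

### 4.2 Memorizing a small region

Let $z$ be uniform on $[0,1]$ and let $V=[0,\delta_1/2]$. The algorithm stores the set $h$ of training points that fall in $V$, and the loss is $\ell(h,z)=L\cdot\mathbf 1\{z\in V\setminus h\}$.

Replacing $z_i$ by $z'$ changes the output only if one of these two points lies in $V$. So the algorithm is $(0,\delta_1)$ coordinatewise stable. Its training error is $0$ and its risk is $L\delta_1/2$, for every $n$.

For small fixed $\delta_1$ and $\delta=1/2$, the conclusion of Corollary 3.7 would force the risk to be $O(L/n)$. Thus Theorem 3.6(1) is false under coordinatewise stability. The position of the index $i$ in Definition 2.2 changes the achievable rate.

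### 4.3 ERM under a Bernstein condition

Let $\ell\in[0,L]$, let $h^*$ minimize the risk, and let $\tilde\ell(h,z)=\ell(h,z)-\ell(h^*,z)$ be the excess loss. Assume the Bernstein condition
$$\mathbb E_z[\tilde\ell(h,z)^2]\le B\,(R(h)-R(h^*))\qquad\text{for all }h.$$
For uniformly stable algorithms, fast rates under such conditions are due to Klochkov and Zhivotovskiy [8], with the $\log n$ factor removed in [12]. Under almost-everywhere stability, the failure probability enters only through its square.

**Proposition 4.2.** *Under the Bernstein condition and the assumptions of Corollary 3.7, with probability at least $1-2\delta$,*
$$R(A_S)-R(h^*)\le2\big(R_{\rm emp}(A_S)-R_{\rm emp}(h^*)\big)+C\left(\gamma p+(B+L)\Big(\frac pn+\frac{\delta_1^2}{\delta^2}\Big)\right).$$

*Proof.* Write $E=R(A_S)-R(h^*)$, $\chi=(\gamma+L/n)p$ and $\zeta=\sqrt{p/n}+\delta_1/\delta$. The algorithm is $(2L\gamma,\delta_1)$ weakly stable for the loss $\tilde\ell^2\in[0,L^2]$. By Corollary 3.7, with probability at least $1-\delta$,
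$$\frac1n\sum_i\tilde\ell(A_S,z_i)^2\le C\big(\mathbb E_z[\tilde\ell(A_S,z)^2]+L\chi\big)\le C(BE+L\chi).$$
On this event, the quantities $\sigma_1\le\sigma_2$ for the loss $\tilde\ell$ are at most $C\sqrt{BE+L\chi}$.

The algorithm is also $(\gamma,\delta_1)$ weakly stable for $\tilde\ell$. So by Theorem 3.6(1), outside a further event of probability at most $\delta$,
$$E\le R_{\rm emp}(A_S)-R_{\rm emp}(h^*)+C\gamma p+C\zeta\sqrt{BE+L\chi}.$$
The last term is at most $E/2+C\chi+C(B+L)\zeta^2$. Rearranging completes the proof. □

For an empirical risk minimizer the first term on the right is nonpositive. If $\gamma=O(1/n)$ and $B,L$ are fixed, the excess risk is therefore $O(\log(e/\delta)/n)$ as soon as $\delta_1\le c\,\delta/\sqrt n$.

## 5 Discussion

We have determined, up to constants, how much an almost everywhere stable algorithm of a given risk can overfit. The proof has two main ingredients. Lemma 2.5 confines the effect of instability to a boundary term that is linear in the failure probability. Lemma 3.2 shows that under weak hypothesis stability this term is governed by the typical size of the loss rather than its maximum.

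The linearity in $\delta_1$ also covers randomized algorithms. Suppose weak stability holds jointly over the data and an independent random seed, with the same seed used on neighboring training sets. Applying (12) for each seed and averaging gives Theorem 3.6(1) over both sources of randomness.

Several questions remain. We have not optimized the absolute constants, and those from our proof are large. We do not know whether the term $\delta_1^2/\delta^2$ in Proposition 4.2 is necessary for exact empirical risk minimizers. Finally, all of our definitions take a supremum over test points, and it would be useful to know how far this can be relaxed while keeping the factor $\sigma_1$.
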